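# The Price of Label Errors in Learning-Augmented Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergun, Feng, Silwal, Woodruff and Zhou showed that predicted labels with error rate $\alpha$ in each cluster suffice for a $(1+O(\alpha))$-approximation to Euclidean $k$-means. We study how far this guarantee can be improved and extended. For every power $z\ge1$ of the distance and every family of norms closed under $\ell_p$-sums, we determine the best polynomial-time loss up to a constant factor, assuming $\mathrm P\ne\mathrm{NP}$. It is given by a single modulus that measures the convexity of the norm. In Euclidean space the loss is $\Theta(\alpha)$ for $z=1$, only $\Theta(\alpha^{2/z})$ for $1<z\le2$, and $\Theta(\alpha^{1/(z-1)})$ for $z\ge2$. For $k$-means, a loss of $O(\alpha)$ is possible exactly when the norms are 2-uniformly convex. We also bound the leading constant for Euclidean $k$-means. When $\alpha$ is part of the input, the ratio $1+(\frac12-\varepsilon)\alpha$ is NP-hard in constant dimension, and a loss linear in $\alpha$ is unavoidable even in $\mathbb R^3$.

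## 1 Introduction

In $(k,z)$-clustering we are given a multiset $P$ of $n$ points in a normed space, and we seek a set $C$ of $k$ centers in that space minimizing
$$\operatorname{cost}(P,C)=\sum_{x\in P}\min_{c\in C}\|x-c\|^z .$$
The cases $z=1$ and $z=2$ are $k$-median and $k$-means.

Euclidean $k$-means is APX-hard [ACKS15, LSW17]. Ergun et al. [EFS+22] bypassed this hardness with a predictor that labels each point. If the predictor errs on an $\alpha$ fraction of each cluster, robust estimation of the centers gives a $(1+20\alpha)$-approximation. Nguyen, Chaturvedi and Nguyen [NCN23] improved this to $1+5\alpha+O(\alpha^2)$. We ask how much of this loss is necessary, and what determines its dependence on $\alpha$.

**Formal problem definition.** The input includes a partition $Y_1,\dots,Y_k$ of $P$ by predicted label. The predictor has *label error rate at most $\alpha$* if some optimal clustering $P_1,\dots,P_k$ satisfies
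$$|Y_i\cap P_i|\ge(1-\alpha)\max(|Y_i|,|P_i|)\qquad\text{for all } i .$$
An algorithm with ratio $1+\ell$ has *loss* $\ell$. The model of [EFS+22] also allows the reference clustering to be approximately optimal, so our lower bounds apply to it as well.

### 1.1 Motivation for Our Work

**Statistical lower bounds are not enough.** A single corrupted label class does not determine its center. A clustering algorithm, however, sees every point, and with enough time it finds the optimum without any labels. Any barrier must therefore be computational, and it must hold on instances where almost all of every cluster is revealed.

**The role of the objective.** The analysis in [EFS+22] rests on the bias–variance identity for squared Euclidean distance. For $k$-means in general metrics, the known loss is $O(\sqrt\alpha)$ [FS25]. These results leave open which geometric property produces a linear loss, and whether some objective admits a smaller one.

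### 1.2 Our Results

We attach a modulus $\rho$ to a family of norms and an exponent $z$. Trimming each label class and then optimizing its center has loss $O(\rho(\alpha^{1/z}))$ (Theorem 2.1). Our main result is a matching NP-hardness bound for every fixed $\alpha\le1/4$ (Theorem 3.1). Computing $\rho$ gives the following optimal losses.

| Objective | Range | Optimal loss |
|---|---|---|
| Euclidean $(k,z)$-clustering | $z=1$ | $\Theta(\alpha)$ |
| | $1<z\le2$ | $\Theta(\alpha^{2/z})$ |
| | $z\ge2$ | $\Theta(\alpha^{1/(z-1)})$ |
| $k$-means in $\ell_p$ | $p=1$ | $\Theta(\sqrt\alpha)$ |
| | $1<p\le2$ | $\Theta(\alpha)$ |
| | $2\le p<\infty$ | $\Theta(\alpha^{p/(2p-2)})$ |

Every Euclidean objective strictly between $k$-median and $k$-means thus tolerates rare errors better than either endpoint. The exponent tends to $2$ as $z\downarrow1$ and jumps to $1$ at $z=1$. The hidden constants depend on $p$ and $z$.

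For Euclidean $k$-means, we show that the leading constant cannot be brought below $1/2$ (Theorem 4.1). The loss remains linear in three dimensions (Theorem 4.2). In these two theorems $\alpha$ shrinks polynomially with $k$.

### 1.3 Related Work

**Clustering with predicted labels.** Algorithms with loss $O(\alpha)$ for Euclidean $k$-means and $k$-median appear in [NCN23, HFH+25, CSMD26]. Fan and Shin [FS25] obtain $O(\alpha^{1/z})$ in general metrics for $z\in\{1,2\}$. Our algorithm follows the trimming approach of [NCN23, FS25], and our contribution there is its analysis.

The lower bounds in [EFS+22, FS25] restrict the number of predictor queries, while ours hold when all labels are given. Gamlath et al. [GLNS22] prove hardness when only the *overall* fraction of errors is small, a condition that permits entire clusters to be corrupted.

**Covering problems.** We start from Feige's set systems [Fei98, FLT04]. Cardinal and Dumeunier [CD08] used them to prove factor-2 hardness for maximizing the sum of squared loads. We reprove that fact with the additional size bounds that we need. Representing elements by incidence vectors is standard in clustering hardness [ACKS15, LSW17].

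**Geometry of norms.** Our modulus is modeled on Lindenstrauss's duality formula between the moduli of convexity and smoothness [Lin63]. The exponent $\max(2,p,z)$ that appears below is the classical power type of convexity of $\ell_z(\ell_p)$ [Fig76].

## 2 Learning-Augmented $(k,z)$-Clustering Algorithm

**Preliminaries.** Fix rationals $z\ge1$ and $1\le p<\infty$. Asymptotic notation hides constants depending only on these two numbers, unless stated otherwise.

Let $\mathcal F$ be a family of normed spaces $(\mathbb R^d,\|\cdot\|)$. We assume that the norms can be evaluated to any precision in polynomial time and are within a factor $2^{\operatorname{poly}(d)}$ of the Euclidean norm. The space $\ell_p^N(X)$ consists of vectors $v=(v_1,\dots,v_N)$ with *blocks* $v_j\in X$ and norm $(\sum_j\|v_j\|^p)^{1/p}$. We call $\mathcal F$ *closed under $\ell_p$-sums* if $X\in\mathcal F$ implies $\ell_p^N(X)\in\mathcal F$ for all $N$.

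For vectors $w,u$ and $0\le y\le1$, define
$$h_w(u)=\frac{\|w+u\|^z+\|w-u\|^z}{2}-\|w\|^z\ \ge 0,$$
$$\rho(y)=\sup\big\{\,y\|u\|-h_w(u)\ :\ X\in\mathcal F,\ w,u\in X,\ \|w\|\le1\,\big\}.$$
For a cluster split evenly between $w$ and $-w$, the quantity $h_w(u)$ is the cost of displacing its center by $u$. So $\rho(y)$ is the most that can be gained by yielding to a pull of strength $y$.

### 2.1 Our Algorithm

Normalize a cluster to have average cost $1$. An $\alpha$ fraction of its points can lie at distance $\alpha^{-1/z}$ from the center, and together they pull with strength about $\alpha^{1/z}$. Trimming prevents the wrongly labeled points from pulling much harder than this.

> **Algorithm 1.** For each nonempty label class $Y$:
> 1. Choose $x_0\in Y$ and $T\subseteq Y$ with $|T|=|Y|-\lfloor\alpha|Y|\rfloor$ to minimize $\operatorname{cost}(T,x_0)$.
> 2. Output a center $\hat c$ with $\operatorname{cost}(T,\hat c)\le(1+\alpha^2)\min_c\operatorname{cost}(T,c)$.

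**Theorem 2.1.** *For $0<\alpha\le1/4$ and a predictor with label error rate at most $\alpha$, Algorithm 1 runs in polynomial time and has ratio $1+O(\rho(\alpha^{1/z}))$.*

All proofs appear in the appendix.

## 3 A Matching Lower Bound

Our hard instance has one cluster for each set of a covering instance. Almost all of the cluster sits at two points, chosen to nearly attain the supremum defining $\rho$. Each element of the covering instance becomes a light point that may join the cluster of any set containing it.

The light points pull each center in one direction. Fixed counterweights pull it back with half of their maximum strength. A cluster therefore gains the most when it takes all of its elements or none, and arranging this for every cluster amounts to finding an exact cover. The predictor is accurate regardless, because the light points form only an $\alpha$ fraction of each cluster.

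**Theorem 3.1.** *There is $c=c(p,z)>0$ with the following property. Let $\mathcal F$ be closed under $\ell_p$-sums, and fix $0<\alpha\le1/4$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $1+c\,\rho(\alpha^{1/z})$ for $(k,z)$-clustering over $\mathcal F$, given a predictor with label error rate at most $\alpha$.*

**Corollary 3.2.** *Assume $\mathrm P\ne\mathrm{NP}$.*

1. *For the spaces $\ell_p^d$, $d\ge1$, with $p,z>1$, the optimal loss is $\Theta\big(\alpha^{q/((q-1)z)}\big)$, where $q=\max(2,p,z)$. If $p=1$ or $z=1$, it is $\Theta(\alpha^{1/z})$.*
2. *For any single space $X$ with modulus $\rho_X$, the optimal loss over the spaces $\ell_z^N(X)$ is $\Theta(\rho_X(\alpha^{1/z}))$.*
3. *Let $\mathcal F$ be closed under $\ell_p$-sums. Then $k$-means over $\mathcal F$ admits loss $O(\alpha)$ if and only if $\mathcal F$ is 2-uniformly convex, meaning that for some $\kappa>0$ all its spaces satisfy $\frac12(\|w+u\|^2+\|w-u\|^2)\ge\|w\|^2+\kappa\|u\|^2$ for all $w,u$.*

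## 4 Lower Bounds for Euclidean $k$-means

Ergun et al. stress that their running time is polynomial in $1/\alpha$ as well as in $n$, $d$ and $k$. Against such algorithms we can use much heavier clusters. This gives an explicit constant and a small dimension.

**Theorem 4.1.** *For every $\varepsilon>0$ there is a dimension $d$ such that the following holds for every $\alpha_0>0$. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in the input size and $1/\alpha$ has ratio $1+(\frac12-\varepsilon)\alpha$ for $k$-means in $\mathbb R^d$ at all label error rates $\alpha\le\alpha_0$.*

**Theorem 4.2.** *For an absolute constant $c>0$, the same conclusion holds in $\mathbb R^3$ with ratio $1+c\alpha$.*

Neither theorem can hold for a fixed $\alpha$, since $k$-means has a PTAS in fixed dimension [CKM16, FRS16].

**Deletion predictors.** In our instances the predictor may return $\bot$ on the light points and never give a wrong label. The lower bounds therefore also hold when an adversary deletes an $\alpha$ fraction of each cluster's labels. In that setting, averaging the labeled points has ratio $1/(1-\alpha)$ [NCN23]. By Theorem 4.1, its loss is optimal within a factor $2+o(1)$.

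**Cluster sizes.** Repeating every point polynomially many times preserves all ratios and error rates. Hence the lower bounds persist under the assumptions of [EFS+22] that $\alpha>10\log n/\sqrt n$ and that every cluster has $\Omega(k\log k/\alpha)$ points.

## A Appendix

### A.1 Proof of Theorem 2.1

We first collect the properties of the modulus. Lemmas A.1–A.4 are proved in Section A.3.

**Lemma A.1.** *There is $K=K(z)\ge1$ such that:*

- *(a) $\rho$ is convex and nondecreasing, $\rho(0)=0$, and $\Omega(y^2)\le\rho(y)\le1$.*
- *(b) If $\lambda\ge\|w\|$ and $\lambda>0$, then $h_w(u)\ge y\lambda^{z-1}\|u\|-\lambda^z\rho(y)$.*
- *(c) If $y\le1/2$, then $\rho(2y)\le K\rho(y)$.*
- *(d) If $y\le1/2$, $\|w\|\le1$ and $y\|u\|\ge h_w(u)$, then $\|u\|\le2$ and $y\|u\|\le K\rho(y)$.*

*Proof of Theorem 2.1.* Step 1 takes one sort for each choice of $x_0$. For Step 2, replacing the best center of $T$ by its nearest point of $T$ at most doubles each distance. Thus $\min_c\operatorname{cost}(T,c)\ge2^{-z}\operatorname{cost}(T,x_0)$, and the ellipsoid method reaches the required accuracy in polynomial time.

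Fix a label $i$ and write $Y=Y_i$ and $m=|P_i|$. Let $\mu$ be an optimal center of $P_i$, and write $V=\operatorname{cost}(P_i,\mu)=ms^z$. Set
$$\Delta=\|\hat c-\mu\|,\qquad A=\operatorname{cost}(P_i,\hat c)-V .$$
It suffices to show that $A=O(\rho(\alpha^{1/z}))V$.

The error bound gives
$$|Y\cap P_i|\ge|T|,\qquad|T\cap P_i|\ge m/2,\qquad|T\triangle P_i|\le\alpha m+2\alpha|Y|\le4\alpha m .$$
Step 1 could have chosen the point of $Y\cap P_i$ nearest to $\mu$, together with a subset of $Y\cap P_i$. Hence $\operatorname{cost}(T,x_0)\le2^zV$, and so $\operatorname{cost}(T,\hat c)=O(V)$. The triangle inequality over $T\cap P_i$ now gives $\Delta=O(s)$. If $s=0$ we are done, so assume $s>0$.

The numbers $d_x=\max(\|x-\hat c\|,\|x-\mu\|)$ satisfy $\sum_{x\in T\cup P_i}d_x^z=O(V)$. By the mean value theorem and Hölder's inequality, for some constant $C\ge1$,
$$A\le\operatorname{cost}(T,\hat c)-\operatorname{cost}(T,\mu)+z\Delta\sum_{x\in T\triangle P_i}d_x^{z-1}\le O(\alpha^2V)+C\alpha^{1/z}\,\frac{V\Delta}{s}.\tag{1}$$
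Let $y=2C\alpha^{1/z}$. If $y>1$, then $\alpha=\Omega(1)$, and the bound $A=O(V)$ suffices by Lemma A.1(a).

Otherwise put $u=(\hat c-\mu)/2$ and $w_x=x-(\hat c+\mu)/2$. The midpoint of $\hat c$ and $\mu$ costs at least $V$ on $P_i$, so $\sum_{x\in P_i}h_{w_x}(u)\le A/2$. Apply Lemma A.1(b) with $\lambda=\|w_x\|+s$ and sum over $x\in P_i$ to get
$$A\ge y\,\frac{V\Delta}{s}-O(V)\rho(y).\tag{2}$$
Subtracting (2) from twice (1) gives $A=O(\alpha^2+\rho(y))V$. By Lemma A.1(a) and (c), this is $O(\rho(\alpha^{1/z}))V$. ∎

### A.2 Proof of Theorem 3.1

An *$(r,D)$-system* is a list of sets $S_1,\dots,S_k\subseteq U$, each of size $D$, such that every element lies in between $1$ and $r$ of them. An *assignment* gives each element to one set containing it. The *load* $\tau_i\in[0,1]$ is the number of elements given to $S_i$, divided by $D$. With $t=|U|/D$, we have $\sum_i\tau_i=t$ and $k\le rt$.

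**Lemma A.2** (after [Fei98, CD08]). *For every $\varepsilon>0$ there is $r\ge2$, and then for every $\eta>0$ there is $D\ge1/\eta$, with the following property. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm distinguishes the two cases below for $(r,D)$-systems with $|S_i\cap S_j|\le\eta D$ for all $i\ne j$.*

- *Yes: some of the sets partition $U$.*
- *No: every assignment has $\sum_i\tau_i^2\le(\frac12+\varepsilon)t$.*

**Parameters.** We use Lemma A.2 with $\varepsilon=1/6$, so $r$ is an absolute constant. Define
$$R=(r-1+2^{-p})^{1/p},\quad G=DzR^{z-p}2^{1-p},\quad g=z10^{1-z},\quad\delta=\frac{2g}{G}+2^pr\eta^{1/p}.$$
Since $D\ge1/\eta$, we can fix $\eta=\eta(p,z)$ so that $4K\delta\le1/(3r)$. This also fixes $D$. Let
$$M=2\lceil D/\alpha\rceil,\qquad\sigma=M^{-1/z},\qquad y=\sigma G/2=\Theta(\alpha^{1/z}).$$
We may assume that $\alpha$ is below a threshold depending on $p$ and $z$, and in particular that $y\le1/2$. Larger error rates inherit the hardness at the threshold, and by Lemma A.1(a) this changes only the constant $c$.

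Choose $X\in\mathcal F$ and $w,u\in X$ with $\|w\|\le1$ and
$$y\|u\|-h_w(u)>(1-\delta)\rho(y).\tag{3}$$
Let $f=u/\|u\|$. None of these choices depends on the input system.

**The instance.** We work in $\ell_p^N(X)\in\mathcal F$, with one block for each set and some private blocks. For $e\in U$, let $I(e)$ consist of the indices $i$ with $e\in S_i$, padded to size exactly $r$ by blocks private to $e$. Write $f_j$, $w_j$, $u_j$ for the copies of $f$, $w$, $u$ in block $j$. Call $a_i=f_i/2$ the $i$-th *anchor*. The instance contains:

- for each $i\in[k]$, $M$ *heavy points*, half at $a_i+\sigma w_i$ and half at $a_i-\sigma w_i$;
- for each $i\in[k]$, $W=\lfloor G/(2g)\rfloor$ *counterweights* at $a_i-f_i/10$;
- for each $e\in U$, a *light point* $x_e=\sum_{j\in I(e)}f_j$.

The predictor gives label $i$ to the heavy points and counterweights of $i$. It gives $x_e$ any label $i$ with $e\in S_i$.

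Because (3) is strict, we may perturb $u$ and then $w$ so that $u$ and $\sigma\|u\|w$ are rational. Scaling the instance by $\|u\|$ then makes all coordinates rational.

The next lemma shows that optimal clusterings correspond to assignments.

**Lemma A.3.** *For sufficiently small $\alpha$, every optimal clustering can be numbered so that cluster $i$ consists of the heavy points and counterweights of $i$, together with some of the points $x_e$ with $e\in S_i$.*

For a cluster of this form, define its *gain* as its cost with center $a_i$ minus its cost with the best center.

**Lemma A.4.** *For sufficiently small $\alpha$, a cluster with load $\tau$ has gain at most $(|2\tau-1|+K\delta)\rho(y)$. If $\tau\in\{0,1\}$, its gain is at least $(1-3K\delta)\rho(y)$.*

*Proof of Theorem 3.1.* By Lemma A.3, the predictor has error rate at most $D/(M+D)\le\alpha$. The same lemma shows that the optimum equals $B$ minus the largest total gain of an assignment, where
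$$B=k\|w\|^z+kW10^{-z}+|U|R^z=O(k).$$

In the Yes case, some assignment has all loads in $\{0,1\}$. Its total gain is at least $k(1-3K\delta)\rho(y)$.

In the No case, every assignment has $\sum_i\tau_i(1-\tau_i)\ge t/3\ge k/(3r)$. Since $|2\tau-1|\le1-2\tau(1-\tau)$, its total gain is at most $k\big(1+K\delta-\frac2{3r}\big)\rho(y)$.

The two bounds differ by at least $k\rho(y)/(3r)$. By Lemma A.1(c), this is $\Omega(\rho(\alpha^{1/z}))B$. For small enough $c$, an algorithm with the stated ratio would therefore distinguish the two cases. ∎

### A.3 Proof of Auxiliary Lemmas

*Proof of Lemma A.1.* The function $\rho$ is a supremum of nondecreasing affine functions, and $\rho(0)=0$.

For $\|w\|\le1$, convexity gives $h_w(u)\ge\|u\|^z-1$. Hence $y\|u\|-h_w(u)\le1-(1-y)\|u\|$ whenever $\|u\|\ge1$. This proves $\rho\le1$ and the bound $\|u\|\le2$ in (d).

If $w$ is a unit vector and $0\le s\le1/2$, then $h_w(sw)\le Cs^2$ for some $C\ge1$. Taking $s=y/(2C)$ gives $\rho(y)\ge y^2/(4C)$, which completes (a). Part (b) is the definition of $\rho$ applied to $w/\lambda$ and $u/\lambda$.

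For (c), part (a) handles $y\ge1/4$. For $y<1/4$, only pairs with $\|u\|\le2$ matter in the supremum defining $\rho(2y)$. We use the identity
$$h_w(u)=h_{w-u/2}(u/2)+2h_w(u/2)+h_{w+u/2}(u/2).$$
It yields a vector $w'$ with $\|w'\|\le2$ and $h_w(u)\ge4h_{w'}(u/2)$. By (b) with $\lambda=2$,
$$2y\|u\|-h_w(u)\le4\big(y\|u/2\|-h_{w'}(u/2)\big)\le2^{z+2}\rho(y).$$
Finally, under the hypotheses of (d), we have $y\|u\|\le2y\|u\|-h_w(u)\le\rho(2y)\le K\rho(y)$. ∎

*Proof of Lemma A.2.* We reduce from Label Cover. An instance is a biregular bipartite graph on $\mathcal A\cup\mathcal B$, with a map $\pi_{ab}:\Sigma_{\mathcal A}\to\Sigma_{\mathcal B}$ on each edge. A labeling satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$. For every $\zeta>0$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\zeta$ fraction of the edges. The degrees and alphabets depend only on $\zeta$ [Raz98, Fei98].

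*The system.* Fix $m\ge2$. The elements are the tuples $(b,a_1,\dots,a_m,\phi)$, where each $a_j$ is a neighbor of $b$ and $\phi:\Sigma_{\mathcal B}\to[m]$. For $j\in[m]$, $a\in\mathcal A$ and $s\in\Sigma_{\mathcal A}$, the set $S_{j,a,s}$ contains the elements with $a_j=a$ and $\phi(\pi_{ab}(s))=j$.

All sets have the same constant size, $t=m|\mathcal A|$, and each element lies in at most $r=m|\Sigma_{\mathcal A}|$ sets. A satisfying labeling $s(\cdot)$ gives the partition $\{S_{j,a,s(a)}\}_{j,a}$. In particular, if some element lies in no set, we can reject the instance immediately.

*Coverage in the No case.* Let $\gamma=\varepsilon/2$. We claim that any $\beta t$ sets cover at most a $1-e^{-\beta}+\gamma$ fraction of $U$. We may assume $\beta\le\ln(1/\gamma)$.

Let $L_{j,a}$ be the list of labels $s$ for which $S_{j,a,s}$ is chosen. For a uniform tuple $(b,a_1,\dots,a_m)$, we have $\mathbb E\sum_j|L_{j,a_j}|=m\beta$. Call the tuple *bad* if one of its $m$ lists has more than $H$ labels, or if two of its lists contain labels with the same projection to $b$.

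Fix $j\ne j'$. Label each $a$ by a random member of $L_{j,a}$. Label each $b$ by projecting a random member of $L_{j',a'}$ for a random neighbor $a'$. Use arbitrary labels when a list is empty. This labeling satisfies at most a $\zeta$ fraction of the edges. So the probability that lists $j$ and $j'$ both have size at most $H$ and share a projection is at most $H^2\zeta$. Consequently,
$$\Pr[\text{bad}]\le m\beta/H+m^2H^2\zeta .$$

For a tuple that is not bad, a random $\phi$ is uncovered with probability at least $(1-1/m)^{\sum_j|L_{j,a_j}|}$. By Jensen's inequality, the uncovered fraction is at least $(1-1/m)^{m\beta}-\Pr[\text{bad}]$. Choosing $m$ large, then $H$ large, then $\zeta$ small proves the claim.

*Loads in the No case.* Fix an assignment and $\theta\in(0,1)$. If $\beta t$ sets have load above $\theta$, the claim gives
$$\sum_i(\tau_i-\theta)_+\le t(1-e^{-\beta}+\gamma-\theta\beta)\le t(1-\theta+\theta\ln\theta+\gamma).$$
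Since $\tau^2=2\int_0^1(\tau-\theta)_+\,d\theta$, integration gives $\sum_i\tau_i^2\le(\frac12+\varepsilon)t$.

*Small intersections.* Let $\Lambda=\lceil1/\eta\rceil$. Replace each set $S_i$ by sets $(i,l)$ for $l\in[\Lambda]$. Replace each element $e$ by copies $(e,l_1,\dots,l_r)$ with all $l_j\in[\Lambda]$. If $S_i$ is the $j$-th set containing $e$, put this copy in $(i,l_j)$.

The set size grows by a factor $\Lambda^{r-1}$, and $t$ grows by a factor $\Lambda$. Two new sets share at most a $1/\Lambda$ fraction of their elements. A partition lifts to a partition.

Given an assignment of the new system, choose an independent uniform $l(i)\in[\Lambda]$ for each $i$. Assign each original element as its matching copy is assigned, filling any unused coordinates of the copy at random. Conditioned on $l(i)=l$, the expected load of $S_i$ is $\tau_{(i,l)}$. In the No case, Jensen's inequality therefore gives $\sum_{i,l}\tau_{(i,l)}^2\le(\frac12+\varepsilon)\Lambda t$. ∎

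*Proof of Lemma A.3.* Let $R'=r^{1/p}=\|x_e\|$ and $\xi=\min\{1/20,(R'-R)/3\}$. The distance $\|x_e-a_i\|$ equals $R$ if $e\in S_i$ and exceeds $R'$ otherwise. The anchors are at least $1/2$ apart.

Call $i$ *good* if some center lies within $\xi$ of $a_i$, and in that case reserve a nearest center for $i$. If $b$ indices are not good, then $b$ centers are unreserved. Move these centers to the $b$ remaining anchors. Each such anchor saves at least $M(\xi-\sigma)^z-1$ on its heavy points. Afterwards, every anchor has a center within $\xi$.

The cost of any other point can rise only if it was served by a moved center. We bound the total rise among the points served by a moved center whose old position is $c$.

- *Light points.* An affected $x_e$ satisfies $\|x_e-c\|\le R+\xi$. Then $\|c\|\le2R'$, and the restriction of $c$ to $I(e)$ has norm at least $\xi$. So at most $(2R'/\xi)^p$ affected points have pairwise disjoint sets $I(e)$. Each $I(e)$ meets $I(e')$ for at most $rD$ elements $e'$. The total rise is therefore $O(1)$.
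- *Counterweights.* Affected counterweights lie within $1/10+\xi$ of $c$. Counterweights of different indices are at least $2/5$ apart, so only one index is involved. The rise is $O(1)$.
- *Heavy points of good indices.* Affected heavy points lie within $\xi+\sigma$ of $c$, so again only one index $j$ is involved. Let the center reserved for $j$ be at distance $d\le\xi$ from $a_j$. Each old distance is at least $d-\sigma$, and each new distance is at most $d+\sigma$. The rise is at most $2z\sigma M$.

As $\alpha\to0$, we have $\sigma\to0$ and $M\to\infty$, so $M(\xi-\sigma)^z-1>O(1)+2z\sigma M$. An optimal solution must therefore have $b=0$.

There is now exactly one center within $\xi$ of each anchor. Heavy points and counterweights are strictly nearest to their own center. Since $R+\xi<R'-\xi$, each $x_e$ joins a cluster $i$ with $e\in S_i$. ∎

*Proof of Lemma A.4.* Move the center from $a_i$ to $a_i+\sigma v$. Since $M\sigma^z=1$, the cost of the heavy points rises by exactly $h_{w_i}(v)$.

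Let $f^*$ be a norm-one functional on $X$ with $f^*(f)=1$. For $e\in S_i$, define
$$J_e(v)=R^{1-p}\Big(2^{1-p}f^*(v_i)+\sum_{j\in I(e)\setminus\{i\}}f^*(v_j)\Big).$$
This functional has norm at most $1$ by Hölder's inequality, and $J_e(x_e-a_i)=R$. By convexity, the cost of $x_e$ falls by at most $\sigma zR^{z-1}J_e(v)$. Similarly, the cost of each counterweight rises by at least $\sigma gf^*(v_i)$.

For $j\ne i$, let $n_j$ count the light points of the cluster with $j\in I(e)$. We have $n_j\le\eta D$ and $\sum_jn_j\le rD$. Hölder's inequality gives $\sum_jn_j\|v_j\|\le r\eta^{1/p}D\|v\|$. Also, $|\tau G-Wg|\le|\tau-\frac12|G+g$. The total cost of the cluster therefore falls by at most
$$\sigma\big(|\tau G-Wg|+2^{p-1}r\eta^{1/p}G\big)\|v\|-h_{w_i}(v)\ \le\ \rho\big((|2\tau-1|+\delta)y\big).$$
This step uses the fact that $\ell_p^N(X)$ belongs to $\mathcal F$. For $0\le s\le1$, convexity of $\rho$ gives
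$$\rho((s+\delta)y)\le\rho(sy)+\delta\rho(2y)\le(s+K\delta)\rho(y),$$
which proves the upper bound.

For the lower bound, take $v=u_i$ if $\tau=1$ and $v=-u_i$ if $\tau=0$. At the center $a_i+sf_i$, for $s$ near $0$, a light point costs $(r-1+(\frac12-s)^p)^{z/p}$ and a counterweight costs $(\frac1{10}+s)^z$. These functions are smooth, with derivatives $-G/D$ and $g$ at $s=0$. So the cost falls by at least
$$(1-\delta)y\|u\|-O(\sigma^2\|u\|^2)-h_w(u).$$
Lemma A.1(d) gives $\|u\|\le2$, so the second term is at most $\delta y\|u\|$ for small $\alpha$. It also gives $y\|u\|\le K\rho(y)$. Together with (3), this shows that the gain is at least $(1-\delta-2K\delta)\rho(y)\ge(1-3K\delta)\rho(y)$. ∎

### A.4 Proof of Corollary 3.2

By Theorems 2.1 and 3.1, it suffices to estimate $\rho(y)$ for $y\le1/2$.

*Part 1.* Lemma A.1(d) always gives $\rho(y)\le2y$. If $z=1$, take $w=u=e_1$. If $p=1$, take $w=(e_1+e_2)/2$ and $u=(e_1-e_2)/2$. In both cases $h_w(u)=0$ and $\|u\|=1$, so $\rho(y)=\Theta(y)$.

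Now let $p,z>1$ and $u=se_1$ with $s$ small. The choices $w=e_1$, $w=e_2$ and $w=0$ give $h_w(u)=O(s^2)$, $O(s^p)$ and $O(s^z)$, respectively. Optimizing over $s$ gives $\rho(y)=\Omega(y^{q/(q-1)})$.

For the reverse bound, it suffices to prove $h_w(u)=\Omega(\|u\|^q)$ when $\|w\|\le1$ and $\|u\|\le2$. We use the uniform convexity of $\ell_p$: unit vectors $a,b$ satisfy
$$\|(a+b)/2\|\le1-\Omega\big(\|a-b\|^{\max(2,p)}\big)\qquad\text{[Cla36, Han56]}.$$
Put $a=w+u$ and $b=w-u$, and assume $\|b\|\le\|a\|$. Since $\|a\|\le3$ and $q\ge z$, we may rescale so that $\|a\|=1$. Then $\|u\|\le1$. Write $\|b\|=1-s$. We have
$$h_w(u)=\Big[\frac{1+(1-s)^z}2-\Big(1-\frac s2\Big)^z\Big]+\Big[\Big(1-\frac s2\Big)^z-\|w\|^z\Big].$$
Both brackets are nonnegative, and the first is $\Omega(s^2)$. This settles the case $s\ge\|u\|/2$.

Otherwise $s<1/2$, and the unit vector $b'=b/(1-s)$ satisfies $\|a-b'\|\ge2\|u\|-s\ge\|u\|$. Since $w=(1-s)\frac{a+b'}2+\frac s2a$, uniform convexity gives $\|w\|\le1-\frac s2-\Omega(\|u\|^q)$. The second bracket is then $\Omega(\|u\|^q)$.

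*Part 2.* Clearly $\rho\ge\rho_X$. In $\ell_z^N(X)$, the function $h$ is the sum of its values on the blocks. Apply Lemma A.1(b) for $X$ to block $j$, with $\lambda_j=\|w_j\|+\|u_j\|/\|u\|$, where $w_j$ and $u_j$ now denote the blocks of $w$ and $u$. Summing gives $h_w(u)\ge y\|u\|-2^z\rho_X(y)$ whenever $\|w\|\le1$. Thus $\rho\le2^z\rho_X$.

*Part 3.* Loss $O(\alpha)$ is possible exactly when $\rho(y)\le Cy^2$ for some $C$. If $h_w(u)\ge\kappa\|u\|^2$, then $\rho(y)\le y^2/(4\kappa)$. Conversely, suppose $\rho(y)\le Cy^2$. Apply Lemma A.1(b) with $\lambda$ large and $y=\|u\|/(2C\lambda)$ to get $h_w(u)\ge\|u\|^2/(4C)$. ∎

## B Euclidean $k$-means

Both reductions use anchors so heavy that the centers barely move.

**Lemma B.1.** *Consider $M$ copies of each of the anchors $a_1,\dots,a_k$, together with $L$ light points, all in a set of diameter at most $\Delta$, where $\Delta\ge1$. Let $R_x$ be the distance from a light point $x$ to its nearest anchors. Suppose that:*

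- *the anchors are at least $1$ apart;*
- *every anchor not nearest to $x$ has squared distance at least $R_x^2+1$ from $x$;*
- *$M\ge64L\Delta^4$.*

*Then in every optimal clustering, cluster $i$ consists of the copies of $a_i$ and a set $Z_i$ of light points for which $a_i$ is a nearest anchor. Every clustering of this form has cost*
$$\sum_xR_x^2-\sum_i\frac{\big\|\sum_{x\in Z_i}(x-a_i)\big\|^2}{M+|Z_i|}.\tag{4}$$

*Proof.* The optimum is at most $L\Delta^2$. So each anchor has its own center within distance $\sqrt{L\Delta^2/M}\le1/(8\Delta)$. Replacing an anchor by this center changes every squared distance by less than $1/2$, which gives the stated form. Formula (4) is the bias–variance identity. ∎

We label the copies of $a_i$ by $i$, and each light point by any of its nearest anchors. If each anchor is nearest to at most $D$ light points, this predictor has error rate at most $\alpha:=D/(M+D)$. We call the first sum in (4) $B$ and the second sum the *gain*.

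### B.1 Proof of Theorem 4.1

Take an $(r,D)$-system from Lemma A.2 with parameter $\varepsilon$. We realize it using the neighborliness of the moment curve $\Gamma(s)=(s,s^2,\dots,s^{2r})$.

For $e\in U$, let $Q_e(s)=\prod_{i:\,e\in S_i}(s-i)^2$. This is a monic integer polynomial of degree at most $2r$. Divide the polynomial $\|\Gamma(s)\|^2$ by $Q_e$. Add an integer constant to the quotient to obtain a polynomial $A_e$ with $A_e(i)\ge1$ for all $i\in[k]$. Then
$$\|\Gamma(s)\|^2=Q_e(s)A_e(s)+c_0+\sum_{j=1}^{2r}c_js^j,$$
where the $c_j$ are integers of magnitude $\operatorname{poly}(k)$, since $r$ is constant. The point $b_e=(c_1,\dots,c_{2r})/2$ satisfies
$$\|b_e-\Gamma(i)\|^2=\|b_e\|^2+c_0+Q_e(i)A_e(i).$$
The last term is $0$ if $e\in S_i$ and at least $1$ otherwise.

Choose an integer $H=\operatorname{poly}(k)$ with $\|b_e-\Gamma(i)\|\le\varepsilon H$ for all $e$ and $i$. In $\mathbb R^{2r+1}$, set
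$$a_i=(0,\Gamma(i)),\qquad x_e=(H,b_e).$$
Choose $M=\operatorname{poly}(k)$ large enough that Lemma B.1 applies and $\alpha\le\min(\alpha_0,\varepsilon)$. The clusterings in that lemma are exactly the assignments of the system.

We have $B\le(1+\varepsilon^2)|U|H^2$. For a cluster with load $\tau$, the numerator in (4) lies between $(\tau DH)^2$ and $(1+\varepsilon^2)(\tau DH)^2$. In the Yes case, a partition therefore has gain at least
$$\frac{tD^2H^2}{M+D}=\alpha|U|H^2 .$$
In the No case, every assignment has gain at most
$$(1+\varepsilon^2)\Big(\frac12+\varepsilon\Big)\frac{tD^2H^2}{M}\le\Big(\frac12+O(\varepsilon)\Big)\alpha|U|H^2 .$$
The resulting bounds on the optimum differ by a factor of at least $1+(\frac12-O(\varepsilon))\alpha$. Rescaling $\varepsilon$ completes the proof. ∎

### B.2 Proof of Theorem 4.2

There is $\gamma>0$ such that estimating the maximum cut of a cubic graph on $k$ vertices within $\pm\gamma k$ is NP-hard [BK99]. After removing any $K_4$ components, we can properly 3-color the graph in polynomial time by Brooks' theorem. Let $E$ be the edge set, and let $b$ be the minimum number of uncut edges.

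**Cuts and loads.** Assign each edge to one of its endpoints, and let vertex $i$ receive $\ell_i$ edges. Call $i$ *mixed* if $\ell_i\in\{1,2\}$. Then $\sum_i\ell_i^2=3|E|-2\cdot\#\text{mixed}$. We claim that the minimum number of mixed vertices is $b$. This is essentially the equivalence of vertex and edge bipartization in cubic graphs [CNR89].

Given a cut, send each cut edge to its left endpoint. Each uncut edge then makes at most one vertex mixed.

Conversely, given an assignment, put the vertices with $\ell_i=3$ on the left and those with $\ell_i=0$ on the right. Neither side contains an edge. Add the mixed vertices one at a time, each to the side containing fewer of its placed neighbors. Each addition creates at most one uncut edge. Hence
$$\max\sum_i\ell_i^2=3|E|-2b.\tag{5}$$

**The embedding.** Points on two skew lines classically give a complete bipartite Delaunay graph. We use three lines, one for each color. For a small rational $\eta>0$, let
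$$b_1=\eta(0,1,1),\qquad b_2=\eta(2,1,2),\qquad b_3=\eta(3,3,2).$$
The point $b_m$ is equidistant from the two basis vectors $e_l$ with $l\ne m$. Its squared distance to $e_m$ is larger by $2\eta$.

For $\{l,m,m'\}=\{1,2,3\}$ with $m<m'$, put
$$v_l=(e_l-b_m)\times(b_{m'}-b_m)/\eta .$$
This vector is orthogonal to both $e_l-b_m$ and $e_l-b_{m'}$. As $\eta\to0$,
$$v_1\to(0,0,2),\qquad v_2\to(1,0,-3),\qquad v_3\to(0,2,0).$$
For small $\eta$, the vectors $v_l$, $v_{l'}$ and $e_l-e_{l'}$ are therefore linearly independent whenever $l\ne l'$.

For a small rational $\theta>0$, give vertex $i$ of color $l$ the anchor $a_i=e_l+\theta(i/k)v_l$. For an edge $ij$ with colors $l$ and $l'$, let its light point $x$ solve the linear system
$$\langle x-a_i,v_l\rangle=0,\qquad\langle x-a_j,v_{l'}\rangle=0,\qquad\|x-a_i\|^2=\|x-a_j\|^2 .$$
At $\theta=0$, the unique solution is $b_m$, where $m$ is the third color. Thus $x\to b_m$ as $\theta\to0$, uniformly in $i$, $j$ and $k$.

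Given $\varepsilon>0$, we can therefore fix $\eta$ and then $\theta$, independently of the graph, so that two conditions hold:

- every anchor of color $m$ is farther from $x$ than $a_i$ is, by at least $\eta$ in squared distance;
- for each endpoint $i$ of the edge, the vector $x-a_i$ is within $\varepsilon$ of $-e_l$, where $l$ is the color of $i$.

By Pythagoras, the other anchors of colors $l$ and $l'$ are farther from $x$ by $\Omega_\varepsilon(k^{-2})$ in squared distance. So the nearest anchors of $x$ are exactly $a_i$ and $a_j$. The anchors are also $\Omega_\varepsilon(1/k)$ apart.

**The gap.** After scaling by $O_\varepsilon(k)$, Lemma B.1 applies with $D=3$ and some $M=\operatorname{poly}(k)$. We take $M$ large enough that $\alpha\le\min(\alpha_0,\varepsilon)$. In the original scale, $B\le2k$ for small $\varepsilon$, and (4) and (5) give
$$\mathrm{OPT}=B-\frac{3|E|-2b\pm O(\varepsilon k)}{M}.$$
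The value $B$ is known. A $(1+c\alpha)$-approximation determines $\mathrm{OPT}$ within $6ck/M$, and hence determines $b$ within $(3c+O(\varepsilon))k$. This is less than $\gamma k$ for small absolute constants $c$ and $\varepsilon$. ∎

## C Conclusion

For families of norms closed under $\ell_p$-sums, treating each label class separately is optimal up to a constant factor in the loss, and the convexity of the norm determines that loss. For Euclidean $k$-means we have not determined the exact leading constant. Our arguments also leave open whether the bound $1/2$ holds for fixed $\alpha$ in high dimension, and whether a linear loss is necessary in the plane.
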